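# FedREx: The Minimax Truncation Bias of Heterogeneous Federated LoRA via Rank Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated fine-tuning with heterogeneous Low-Rank Adaptation (LoRA), a server trains a weight update of high rank while each client can evaluate only adapters of small rank $r$. Existing guarantees for this setting retain a truncation term or concern a surrogate objective. We determine how much of this bias is unavoidable. For nonconvex losses whose gradients have $s$ bounded derivatives, the minimax stationarity error on a nuclear-norm ball is $(\Theta(1)/\sqrt r)^{\min\{s,r\}}$. We prove corresponding upper and lower bounds for arbitrary heterogeneous rank profiles. For analytic losses, client rank $(2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ is therefore necessary and sufficient to find an $\epsilon$-stationary point of the full-rank problem, although every such point may have rank $\Omega(\epsilon^{-2})$. The upper bounds come from **FedREx** (**Fed**erated **R**ank **Ex**trapolation), which sends random low-rank adapters to stateless clients and combines their LoRA gradients with signed weights. Its squared stationarity error approaches the bias level at rate $\mathcal O(1/\sqrt T)$. In contrast, truncation and ordinary averaging have polynomial bias even for analytic losses.

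## I. Introduction

Federated Learning (FL) [1] trains a model on data that stay with their owners. LoRA [2] makes this affordable for foundation models, because a client keeps the backbone frozen and handles only two thin matrices. Devices differ, so heterogeneous LoRA gives each client its own rank [3], [4]. The server has no such limit and would like to optimize an update of unrestricted rank.

The difficulty is that no client can evaluate the server's model. Peng et al. [5] identified the resulting truncation bias as the main obstacle to convergence. Their method, FedHL, keeps a full-rank aggregation baseline, and they state that it converges with no error floor. However, its gradients are still computed at truncated models, and we show that a floor remains. Later analyses keep an explicit truncation term [6], [7] or change the objective [8], [9]. This leaves a basic question open: *how well can rank-limited clients optimize a full-rank model, using any algorithm at all?*

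The distance from the server's model to the rank-$r$ matrices suggests an error of order $r^{-1/2}$. We show that this is the answer when the gradient is merely Lipschitz. Each further derivative gains another factor $r^{-1/2}$, until the exponent saturates at $r$ derivatives. Our contributions are the following.

- **Limits of existing rules.** The recursion analyzed for FedHL has an $\Omega(r^{-1/2})$ floor on a quadratic. Every average of gradients at rank-$r$ points has bias $\Omega(1/r)$ on an analytic loss (Theorem 1).
- **An algorithm with super-exponentially small bias.** FedREx has bias $(C/\sqrt r)^{\min\{s,r\}}$, where $C$ does not depend on the matrix dimensions. It never exceeds a client's rank, and one LoRA gradient per client per round suffices (Theorem 2).
- **Optimality.** We determine the minimax floor for heterogeneous ranks at every smoothness level, up to universal constants in front of and inside the power (Theorem 3). For analytic losses, this gives the required rank with its exact leading constant (Corollary 1).

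Sections II and III give related work and the model. Section IV presents FedREx, Section V states the results, and Section VI concludes. Sections VII–IX contain the proofs. Table I lists the main symbols.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $W\in\mathbb R^{d\times k}$, $W^r$ | Global update and its rank-$r$ truncated SVD |
| $N$, $p_i$, $r_i$ | Number of clients; weight and rank of client $i$ |
| $\bar p(r)$ | Total weight of the clients with $r_i\le r$ |
| $\mathcal K$, $R$ | Nuclear-norm ball and its radius |
| $s$, $L$, $\rho$ | Order, constant and length scale of smoothness |
| $\ell$, $\theta$ | Order and width of the extrapolation |
| $T$, $b$ | Number of rounds; gradient columns per upload |
| $I_n$ | The $n\times n$ identity, padded with zeros to size $d\times k$ |

## II. Related Works

### A. Heterogeneous LoRA in Federated Learning

HetLoRA [3], FlexLoRA [4] and FedHL [5] send truncated models to the clients. Among recent analyses, the bound for SeFoRA [6] contains the discarded spectral energy, and the analysis of FedPA-LoRA [7] involves a reference truncation error. FSLoRA [8] and CFLoRA [9] sample adapter channels. With heterogeneous ranks, they converge for the loss averaged over the sampling.

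Singular components are also sampled for submodel training in [10], [11]. Shulgin and Richtárik [12] exhibit an irreducible bias for independent subnetwork training. FLoRA [13] merges updates into the backbone, and DUAL-EF [14] gives clients a frozen copy of the spectral tail. In those two methods each client holds the whole global update, which is the cost that we exclude. We know of no earlier algorithm-independent characterization of the truncation floor, and no method whose floor decays faster than polynomially in the rank.

### B. Extrapolation and Bias Reduction

Cancelling bias by combining several noise levels is the idea behind Richardson extrapolation and the jackknife; see [15], [16] for smooth functionals. Mangold et al. [17] use it in FL to reduce the step-size bias of FedAvg. Chebyshev nodes are used to keep extrapolation weights small in [18].

We also use unbiased spectral sampling [19], the anchored decomposition of multivariate functions [20], a polarization estimate of the kind studied by Harris [21], and the averaged projected step of [22]. That a LoRA gradient is a sketch of the full gradient was observed in [23]. What is new here is a sampler that reproduces all polynomials of degree below $r$ with fewer than $r$ components and dimension-free weights, together with its sharp error analysis and the lower bounds.

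## III. Preliminaries

### A. Low-Rank Adaptation

As in [5], we consider one adapted matrix $\Theta_0+W$ with $\Theta_0$ frozen. We write $\|\cdot\|$ for the Frobenius norm and for the induced norm of multilinear maps. The server optimizes over
$$\mathcal K=\{W\in\mathbb R^{d\times k}:\|W\|_*\le R\}.$$
This is the set of products $BA$, of any inner dimension, with $\frac12(\|B\|^2+\|A\|^2)\le R$. It is thus the constraint form of weight decay, and it does not restrict the rank.

### B. Federated Learning with Rank-Limited Clients

The objective is $f=\sum_{i=1}^Np_if_i$, where $p_i\ge0$, $\sum_ip_i=1$ and $f_i(W)=\mathbb E_{\xi\sim\mathcal D_i}\mathcal L(W;\xi)$. Let $\Pi$ be the projection onto $\mathcal K$, and let $L$ be the smoothness constant. Stationarity is measured by the gradient mapping
$$\mathcal G(W)=L\big(W-\Pi(W-\nabla f(W)/L)\big),$$
which equals $\nabla f(W)$ when the projection is inactive.

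An algorithm is **rank-limited** if it accesses the loss of client $i$ only through values and derivatives of
$$(B,A)\mapsto\mathcal L(BA;\xi),\qquad B\in\mathbb R^{d\times r_i},\quad A\in\mathbb R^{r_i\times k}.$$
Local steps, communication, randomization and server computation are otherwise unrestricted. The output $\widehat W\in\mathcal K$ may have any rank.

## IV. Federated Learning with Rank Extrapolation

### A. Bias in Existing Aggregation Rules

With one local step and exact gradients, the recursion analyzed in [5] is
$$W_{t+1}=W_t-\eta\sum_ip_i\nabla f_i(W_t^{r_i}).\tag{1}$$
It preserves the spectral tail of $W_t$, but the gradients do not see that tail. Replacing $W_t^{r_i}$ by a random $X$ with $\mathbb EX=W_t$ does not solve the problem, because $\nabla f_i$ is nonlinear. We instead construct a random low-rank $X$ and a *signed* weight $\omega$ such that $\mathbb E[\omega\nabla f_i(X)]$ is very close to $\nabla f_i(W_t)$.

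### B. The Proposed FedREx

Fix a rank $r$, an integer order $1\le\ell\le r$ and a width $1\le\theta\le\sqrt r$. Write the SVD of $W\in\mathcal K$ as $W=\sum_j\sigma_jE_j$, where $\sigma_j>0$ and the $E_j$ are orthonormal rank-one matrices.

**1) Sampling with an additive inflation.** Put $\tau=6R/r$. Split the indices into a head $H=\{j:\sigma_j>\tau\}$ and a tail $J=\{j:\sigma_j\le\tau\}$. For $\lambda\ge0$, define
$$x_j=\begin{cases}\sigma_j,&j\in H,\\ \sigma_j+\lambda,&j\in J,\end{cases}\qquad q_j=\frac{\sigma_j}{x_j},\qquad X_U=\sum_{j\in U}x_jE_j.\tag{2}$$
Suppose $U$ contains each $j$ independently with probability $q_j$. The $m$-th moment of a tail coordinate of $X_U$ is then $\sigma_j(\sigma_j+\lambda)^{m-1}$. This is a polynomial in $\lambda$, and at $\lambda=0$ it has the correct value $\sigma_j^m$.

**2) Extrapolating with signed weights.** The samples have small expected rank when $\lambda\ge\tau$. We therefore extrapolate to $\lambda=0$ using the nodes and weights
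$$\lambda_a=\tau\Big(1+\theta\sin^2\frac{\pi a}{2\ell}\Big),\qquad c_a=\prod_{a'\ne a}\frac{\lambda_{a'}}{\lambda_{a'}-\lambda_a},\qquad a=0,\dots,\ell.\tag{3}$$
By Lagrange interpolation, $\sum_ac_a\varphi(\lambda_a)=\varphi(0)$ for every polynomial $\varphi$ of degree at most $\ell$. Let $\Lambda=\sum_a|c_a|$.

**3) Enforcing the rank budget.** Simply discarding large sets $U$ would cause an error that is only exponentially small in $r$. The correction branch of Algorithm 1 cancels this error on polynomials of degree below $\ell$.

> **Algorithm 1.** $\mathrm{Sample}(W,R,r,\ell,\theta)$
>
> 1. Draw $a$ with probability $|c_a|/\Lambda$, and form (2) with $\lambda=\lambda_a$.
> 2. Take one of the following branches, each with probability $1/2$.
>    - *Main.* Put each $j$ in $U$ independently with probability $q_j$. Set $w=1$.
>    - *Correction.* Put each $j$ in $S$ independently with probability $4q_j/(1+4q_j)$. Let $U$ be a uniformly random subset of $S$. Set $w=-\mathbf 1\{|S|\ge r\}\,(-1)^{|S\setminus U|}\,2^{-|S|}\prod_j(1+4q_j)$, where the product is over all indices.
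> 3. If $|U|<r$, return $(X,\omega)=(X_U,\ 2\Lambda\,\mathrm{sign}(c_a)\,w)$. Otherwise return $(0,0)$.

**4) The workflow.** A sample for client $i$ factors as $X=B_0A_0$ with inner dimension $r_i-1$. Append a zero column to $B_0$ and the standard basis row $\mathbf e_c^\top$ to $A_0$. The LoRA gradient with respect to the appended column is column $c$ of the stochastic gradient $\tilde\nabla f_i(X)$. Algorithm 2 is therefore rank-limited.

> **Algorithm 2.** FedREx, with parameters $\alpha\in(0,1]$, $b\in\{1,\dots,k\}$ and $(\ell_i,\theta_i)_{i=1}^N$
>
> Set $W_0=M_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. Independently for each $i$, the server draws $(X_i,\omega_i)=\mathrm{Sample}(W_t,R,r_i,\ell_i,\theta_i)$ and sends $X_i$ in factored form.
> 2. Client $i$ draws a fresh minibatch and a diagonal projector $\Xi_i$ onto a uniformly random set of $b$ columns. It uploads $\tilde\nabla f_i(X_i)\Xi_i$.
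> 3. The server forms $\hat g_t=\frac kb\sum_ip_i\omega_i\tilde\nabla f_i(X_i)\Xi_i$ and $M_t=(1-\alpha)M_{t-1}+\alpha\hat g_t$.
> 4. The server sets $W_{t+1}=(1-\frac\alpha4)W_t+\frac\alpha4\Pi(W_t-M_t/L)$.
>
> Output a uniformly random iterate among $W_0,\dots,W_{T-1}$.

In each round, client $i$ downloads at most $(r_i-1)(d+k)$ numbers, computes $b$ LoRA gradients and uploads $b$ columns. It keeps no state between rounds.

## V. Convergence Analysis

The following assumptions are needed only on the ball $\mathcal B=\{X:\|X\|\le19R\}$. We assume neither convexity nor similarity between the clients.

**Assumption 1.** For some $s\in\{1,2,\dots,\infty\}$ and $L,\rho>0$, each $f_i$ is $C^{s+1}$ near $\mathcal B$, and
$$\|D^m\nabla f_i(X)\|\le L\,m!\,\rho^{1-m}\qquad\text{for all }X\in\mathcal B\text{ and all integers }1\le m\le s.$$

**Assumption 2.** On $\mathcal B$, the stochastic gradient $\tilde\nabla f_i$ is unbiased and has variance at most $\zeta^2$.

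**Assumption 3.** The number $G$ satisfies $G\ge LR$ and $G\ge\|\nabla f_i(0)\|$ for all $i$.

For $s=1$, Assumption 1 is ordinary $L$-smoothness and $\rho$ is arbitrary. By compactness, every real-analytic loss satisfies it with $s=\infty$ and some $L,\rho$. This covers empirical losses of transformers built from softmax, GELU or SiLU, and normalization with a positive stabilizer, although the constants may be large.

For cross-entropy with logits $z_c+\langle J_c,W\rangle$ and $\|J_c\|\le1$, one can take $s=\infty$, $L=9$ and $\rho=1/4$ in every dimension. This is verified after Lemma 5.

**Theorem 1 (existing rules).** *Let all clients have rank $r\le\min\{d,k\}/4$.*

*(a) Let $f_i(W)=\frac L2\|W-\frac R{4r}I_{4r}\|^2$ for all $i$. Run (1) from $W_0=0$ with $0<\eta\le1/L$ and $\eta LT\ge16$. Then $\|W_t\|_*\le4R$ for all $t$, and*
$$\frac1T\sum_{t<T}\|\nabla f(W_t)\|\ge\frac{LR}{2\sqrt r}.$$

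*(b) If $r\ge R^2/\rho^2$, there are $W\in\mathcal K$ and a loss $f$ satisfying Assumption 1 with $s=\infty$ such that every random matrix $X$ of rank at most $r$ has*
$$\|\mathbb E\nabla f(X)-\nabla f(W)\|\ge\frac{LR^2}{128\rho r}.$$

**Remark 1.** Part (a) applies to the step size $\eta=1/(L\sqrt T)$ of [5] once $T\ge256$, for any aggregation weights. The truncation errors stay bounded in this example, so the vanishing bound of [5, Theorem 2] cannot hold as stated. The proof of Lemma 1 in [5] drops a nonnegative squared-gradient term from an upper bound. Part (b) shows that no sampling distribution achieves super-polynomially small bias by averaging alone.

**Theorem 2 (FedREx).** *Under Assumptions 1–3, choose integers $1\le\ell_i\le\min\{s,r_i\}$ and widths $1\le\theta_i\le\sqrt{r_i}$. Put $\Omega_i=2\cosh(2\ell_i/\sqrt{\theta_i})$ and*
$$V^2=\frac kb(400G^2+\zeta^2)\sum_ip_i^2\Omega_i^2,\qquad \Phi=L\rho\sum_ip_i\Big(\frac{360\,\theta_iR}{\rho\sqrt{r_i}}\Big)^{\ell_i}.$$
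*With $\alpha=\min\{1,3G/(V\sqrt T)\}$, FedREx satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\mathcal G(W_t)\|^2\le\underbrace{\frac{36GV}{\sqrt T}+\frac{54G^2}T}_{\text{optimization error}}+\underbrace{12\Phi^2}_{\text{truncation bias}}.\tag{4}$$

**Remark 2.** If $f_i$ is a polynomial of degree at most $\ell_i$, then client $i$ contributes no bias, by Lemma 3 with $\mu=0$. For example, rank-two clients can solve least-squares problems on $\mathcal K$ to arbitrary accuracy.

We now show that the bias in (4) has the optimal form. Fix the dimensions, ranks, weights and constants. The **minimax floor** is
$$\mathcal E^*=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\mathcal G(\widehat W)\|.$$
The infimum is over rank-limited algorithms with any finite number of rounds. The supremum is over instances satisfying Assumptions 1–3. For $c>0$, define
$$\varepsilon_c(r)=L\rho\Big(\frac{cR}{\rho\sqrt r}\Big)^{\min\{s,r\}},\qquad\Psi_c=\max_i\ \bar p(r_i)\,\varepsilon_c(r_i).$$

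**Theorem 3 (minimax floor).** *If $R^2/\rho^2\le r_i\le\min\{d,k\}/2$ for all $i$, then for every $s\in\{1,2,\dots,\infty\}$,*
$$\tfrac15\,\Psi_{1/864}\ \le\ \mathcal E^*\ \le\ 7\,\Psi_{1440}.$$
*The upper bound holds for all ranks. The lower bound holds already for noiseless, strongly convex losses with condition number at most $3$.*

**Remark 3.** The floor is set by a single rank threshold, weighted by the total weight of the clients at or below it. High-rank clients cannot make up for missing information about the others. Under ordinary smoothness, taking $\rho=R$ gives $\mathcal E^*=\Theta\big(LR\max_i\bar p(r_i)/\sqrt{r_i}\big)$.

**Corollary 1 (required rank).** *Fix $s,L,\rho,R,G,\zeta$, and let all clients have the same rank and weight. Let $r^*(\epsilon)$ be the least rank for which $\mathcal E^*\le\epsilon$ in all dimensions. Put $T_0=\frac k{bN}\epsilon^{-4}+\epsilon^{-2}$. As $\epsilon\to0$:*

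*(a) If $s<\infty$, then $r^*(\epsilon)=\Theta(\epsilon^{-2/s})$. FedREx reaches error $\epsilon$ with rank of this order in $\mathcal O(T_0)$ rounds.*

*(b) If $s=\infty$, then*
$$r^*(\epsilon)=(2+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$
*FedREx reaches error $\epsilon$ with rank $(1+o(1))r^*(\epsilon)$ in $T_0\,\epsilon^{-o(1)}$ rounds, and with rank $\mathcal O(\ln^4(1/\epsilon))$ in $\mathcal O(T_0)$ rounds.*

**Remark 4.** The solution itself need not have small rank. For $f(W)=\frac L4\|W-\frac R{2m}I_{2m}\|^2$, every $W\in\mathcal K$ of rank at most $m$ has $\|\mathcal G(W)\|\ge LR/(4\sqrt m)$. So the server may need rank $\Omega(\epsilon^{-2})$, while the clients need only sublogarithmic rank. Table II summarizes the comparison.

**Table II. Dependence on a common client rank $r$, for fixed $L,\rho,R$.**

| Method | Worst-case error | Source |
|---|---|---|
| Truncation with a full-rank baseline | Floor $\Omega(r^{-1/2})$, even for quadratics | Theorem 1(a) |
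| Any average of gradients at rank-$r$ points | Bias $\Omega(r^{-1})$, even for analytic losses | Theorem 1(b) |
| FedREx | Floor at most $(C/\sqrt r)^{\min\{s,r\}}$ | Theorem 2 |
| Any rank-limited algorithm | Floor at least $(c/\sqrt r)^{\min\{s,r\}}$ | Theorem 3 |

## VI. Conclusion

We determined the truncation floor of heterogeneous federated LoRA. In the worst case it is positive, but for analytic losses it is super-exponentially small in the client rank, and signed aggregation attains it.

The results are theoretical, and we report no experiments. The constants are not optimized: the bias bound in Theorem 2 becomes small only when $r$ exceeds $(360R/\rho)^2$. We claim optimality in the rank and not in the number of rounds. Practical constants and the best joint trade-off between rank and rounds remain open.

## VII. Proofs of Convergence for FedREx

Lemmas 1–3 concern one call of Algorithm 1. For an index set $S$, write $q^S=\prod_{j\in S}q_j$, $\sigma^S=\prod_{j\in S}\sigma_j$ and $W_S=\sum_{j\in S}\sigma_jE_j$. Put
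$$\delta=3\theta\tau\sqrt r=18\theta R/\sqrt r\le18R.$$
Since $\sum_j\sigma_j\le R$, we have
$$\sum_j\frac{\sigma_j}\tau\le\frac r6,\qquad|H|\le\frac r6,\qquad\max\{|H|\tau^2,\|W_J\|^2\}\le\tau R\le\frac{\delta^2}{54}.\tag{5}$$

Let $\mathcal X$ be the set of matrices $W_C+Y$ with $C\subseteq H$, $Y=\sum_{j\in J}y_jE_j$ and $\|Y\|\le\delta$. This representation is unique, and $W\in\mathcal X\subseteq\mathcal B$. At every node, the tail coordinates satisfy $x_j\le(2+\theta)\tau\le3\theta\tau$. Hence $X_U\in\mathcal X$ whenever $|U|<r$, and the output of Algorithm 1 lies in $\mathcal X$.

Call a function on $\mathcal X$ **admissible** if it is a linear combination, with matrix coefficients, of the functions
$$W_C+Y\ \mapsto\ \mathbf 1\{F\subseteq C\}\prod_{j\in J'}y_j^{m_j}.\tag{6}$$
Here $F\subseteq H$, $J'\subseteq J$ and $m_j\ge1$, and the degree $m=\sum_jm_j$ must satisfy $m<\ell$ and $|F|+m<r$.

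**Lemma 1.** *The output of Algorithm 1 satisfies $|\omega|\le2\Lambda\le2\cosh(2\ell/\sqrt\theta)$. Moreover, $\mathbb E[\omega P(X)]=P(W)$ for every admissible $P$.*

*Proof.* At every node, $q_j\le\sigma_j/\tau$ for all $j$. By (5), $\prod_j(1+4q_j)\le e^{2r/3}\le2^r$, so $|w|\le1$.

The sign of $c_a$ is $(-1)^a$. Let $\mathsf T_\ell$ be the Chebyshev polynomial. The polynomial $\mathsf T_\ell\big(1-2(\lambda-\tau)/(\theta\tau)\big)$ equals $(-1)^a$ at $\lambda_a$. Extrapolating it to $\lambda=0$ gives
$$\Lambda=\mathsf T_\ell(1+2/\theta)\le\cosh(2\ell/\sqrt\theta),$$
because $1+2/\theta\le\cosh(2/\sqrt\theta)$.

For a set function $\chi$, put $\Delta_S\chi=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\chi(U)$. Möbius inversion gives $\chi(U)=\sum_{S\subseteq U}\Delta_S\chi$. Fix a node. In the main branch,
$$\mathbb E[w\chi(U)]=\sum_Sq^S\Delta_S\chi.$$
In the correction branch, a pair $U\subseteq S$ has probability $2^{|S|}q^S/\prod_j(1+4q_j)$, so
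$$\mathbb E[w\chi(U)]=-\sum_{|S|\ge r}q^S\Delta_S\chi.$$
Take $\chi(U)=P(X_U)$ for $|U|<r$ and $\chi(U)=0$ otherwise. Averaging over the branches and the nodes gives
$$\mathbb E[\omega P(X)]=\sum_ac_a\Big[\sum_{|S|<r}q^S\Delta_S\chi\Big]_{\lambda=\lambda_a}.\tag{7}$$

By linearity, it suffices to treat the function (6). On sets of size below $r$, we then have $\chi(U)=\mathbf 1\{F\cup J'\subseteq U\}\prod_{j\in J'}x_j^{m_j}$. The only term of the inner sum in (7) that survives is $S=F\cup J'$, which has size below $r$. Since $q_j=1$ on $H$, the inner sum equals
$$\prod_{j\in J'}\sigma_j(\sigma_j+\lambda)^{m_j-1}.$$
This is a polynomial in $\lambda$ of degree below $\ell$. So (7) equals its value at zero, which is $\prod_{j\in J'}\sigma_j^{m_j}=P(W)$. ∎

**Lemma 2.** *Let $g$ be a matrix-valued map that is $C^\ell$ near $\mathcal B$, with $\|D^\ell g\|\le\ell!\,\mu$ on $\mathcal B$. Then some admissible $P$ satisfies $\|g-P\|\le\mu(2\delta)^\ell$ on $\mathcal X$.*

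*Proof. Case $\ell\le r/2$.* For each $C\subseteq H$, let $P(W_C+Y)$ be the Taylor polynomial of degree $\ell-1$ of $Y\mapsto g(W_C+Y)$ at $Y=0$. The error is at most $\mu\delta^\ell$. Every function of $C$ is a linear combination of the indicators $\mathbf 1\{F\subseteq C\}$, and $|H|+\ell-1<r$. Hence $P$ is admissible.

*Case $\ell>r/2$.* Now $|H|<\ell$. For $F\subseteq H$ with $\nu=|F|$, let $E_F$ denote the list $(E_j)_{j\in F}$, and define
$$g_F(Y)=\sum_{C\subseteq F}(-1)^{|F\setminus C|}g(W_C+Y)=\sigma^F\int_{[0,1]^F}D^\nu g\Big(Y+\sum_{j\in F}t_j\sigma_jE_j\Big)[E_F]\,dt.$$
Then $g(W_C+Y)=\sum_{F\subseteq C}g_F(Y)$. Let $P_F$ be the Taylor polynomial of $g_F$ at zero, of degree $\ell-\nu-1$. The function $P(W_C+Y)=\sum_{F\subseteq C}P_F(Y)$ is admissible because $\ell\le r$. Taylor's theorem gives
$$\|g_F(Y)-P_F(Y)\|\le\frac{\sigma^F}{(\ell-\nu)!}\sup_{X\in\mathcal B}\big\|D^\ell g(X)[E_F,Y^{\ell-\nu}]\big\|,\tag{8}$$
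where a power inside the brackets denotes a repeated argument.

Extend $D^\ell g(X)$ complex-multilinearly. Let $z_j$, $j\in F$, be independent and uniform on the unit circle, and put $Z=Y+\tau\sum_{j\in F}z_jE_j$. The multinomial expansion gives
$$\frac{\tau^\nu}{(\ell-\nu)!}D^\ell g(X)[E_F,Y^{\ell-\nu}]=\frac1{\ell!}\,\mathbb E\Big[D^\ell g(X)[Z^\ell]\prod_{j\in F}\bar z_j\Big].$$
By orthogonality and (5), the right side has norm at most
$$\mu\,\mathbb E\big(\|\mathrm{Re}\,Z\|+\|\mathrm{Im}\,Z\|\big)^\ell\le\mu\big(2\|Y\|^2+2\nu\tau^2\big)^{\ell/2}\le\mu(55/27)^{\ell/2}\delta^\ell.$$
Insert this in (8) and sum over $F$, using
$$\sum_{F\subseteq H}\sigma^F\tau^{-|F|}=\prod_{j\in H}(1+\sigma_j/\tau)\le e^{r/6}\le e^{\ell/3}.$$
The claim follows because $e^{1/3}\sqrt{55/27}<2$. ∎

**Lemma 3.** *For $g$ as in Lemma 2,*
$$\|\mathbb E[\omega g(X)]-g(W)\|\le\mu\big(360\,\theta R/\sqrt r\big)^\ell.$$

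*Proof.* Subtract the function $P$ of Lemma 2, on which the sampler is exact by Lemma 1. The error is at most $(2\Lambda+1)\mu(2\delta)^\ell$. Finally, $2\Lambda+1\le e^{2\ell}+2\le10^\ell$ and $20\delta=360\,\theta R/\sqrt r$. ∎

**Lemma 4.** *Run Algorithm 2 with any samplers such that, for all $W\in\mathcal K$, we have $X_i\in\mathcal B$, $|\omega_i|\le\Omega_i$ and*
$$\Big\|\sum_ip_i\mathbb E[\omega_i\nabla f_i(X_i)]-\nabla f(W)\Big\|\le\Phi.$$
*Then (4) holds, with $V$ and $\alpha$ defined from these $\Omega_i$ as in Theorem 2.*

*Proof.* All iterates lie in $\mathcal K$. Let $\mathbb E_t$ condition on the rounds before $t$. On $\mathcal B$ we have $\|\nabla f_i\|\le G+19LR\le20G$. Column sampling preserves means and multiplies second moments by $k/b$. By independence across clients,
$$\|\mathbb E_t\hat g_t-\nabla f(W_t)\|\le\Phi,\qquad\mathbb E_t\|\hat g_t-\mathbb E_t\hat g_t\|^2\le V^2.$$
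Put $\Gamma_t=L(W_t-\Pi(W_t-M_t/L))$ and $e_t=M_t-\nabla f(W_t)$. Let $\bar\Gamma$ and $\bar e$ be the averages of $\mathbb E\|\Gamma_t\|^2$ and $\mathbb E\|e_t\|^2$ over $0\le t<T$.

*Descent.* We have $W_{t+1}=W_t-\alpha\Gamma_t/(4L)$, and the projection inequality gives $\langle M_t,\Gamma_t\rangle\ge\|\Gamma_t\|^2$. Smoothness and Young's inequality yield
$$f(W_{t+1})\le f(W_t)-\frac\alpha{8L}\Big(\frac34\|\Gamma_t\|^2-\|e_t\|^2\Big).$$
Since $f(0)-\min_{\mathcal K}f\le GR+LR^2/2\le3G^2/(2L)$, summation gives
$$\frac34\bar\Gamma\le\frac{12G^2}{\alpha T}+\bar e.\tag{9}$$

*Tracking.* Set $W_{-1}=0$, so that $\Gamma_{-1}=0$ and $\|e_{-1}\|\le G$. Then
$$e_t=(1-\alpha)e_{t-1}+\alpha u_t+\alpha(\hat g_t-\mathbb E_t\hat g_t),$$
where
$$u_t=\tfrac{1-\alpha}\alpha\big(\nabla f(W_{t-1})-\nabla f(W_t)\big)+\mathbb E_t\hat g_t-\nabla f(W_t).$$
The matrix $u_t$ is determined by the earlier rounds, and $\|u_t\|\le\|\Gamma_{t-1}\|/4+\Phi$. Convexity of the squared norm gives
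$$\mathbb E\|e_t\|^2\le(1-\alpha)\mathbb E\|e_{t-1}\|^2+\alpha\Big(\frac18\mathbb E\|\Gamma_{t-1}\|^2+2\Phi^2\Big)+\alpha^2V^2.$$
Summing over $t$,
$$\bar e\le\frac18\bar\Gamma+\Upsilon,\qquad\Upsilon=\frac{G^2}{\alpha T}+2\Phi^2+\alpha V^2.\tag{10}$$

*Conclusion.* By (9) and (10), $\bar\Gamma\le\frac85\big(12G^2/(\alpha T)+\Upsilon\big)$. Since $\Pi$ is nonexpansive, $\|\mathcal G(W_t)\|\le\|\Gamma_t\|+\|e_t\|$. The left side of (4) is therefore at most
$$2\bar\Gamma+2\bar e\le\frac94\bar\Gamma+2\Upsilon\le\frac{54G^2}{\alpha T}+6\alpha V^2+12\Phi^2.$$
The choice of $\alpha$ gives (4). ∎

*Proof of Theorem 2.* Apply Lemma 3 to $g=\nabla f_i$ with $\mu=L\rho^{1-\ell_i}$. Together with Lemma 1, this verifies the hypotheses of Lemma 4. ∎

## VIII. Proofs for the Existing Aggregation Rules

We use Banach's theorem [24]: the norm of a symmetric multilinear form on a real Euclidean space is the supremum of its absolute value on tuples $(Q,\dots,Q)$ with $\|Q\|=1$.

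**Lemma 5.** *Let $\phi$ be a real function that is smooth near $X$. Suppose that, for each unit $Q$, the germ of $z\mapsto\phi(X+zQ)$ at zero extends holomorphically to $|z|\le\varrho$ and stays within $K$ of a constant there. Then $\|D^m\phi(X)\|\le m!K\varrho^{-m}$ for $m\ge1$. In particular, if $\varrho=2\rho$, then*
$$\|D^m\nabla\phi(X)\|\le\frac K{2\rho^2}\,m!\,\rho^{1-m}\qquad(m\ge1).$$

*Proof.* The first bound is Cauchy's estimate combined with Banach's theorem. The second follows from the first at order $m+1$, because $(m+1)2^{-m-1}\le\frac12$. ∎

Consider the cross-entropy example of Section V. Along $X+zQ$, the log-partition function changes by $\log\sum_c\pi_ce^{z\langle J_c,Q\rangle}$, where $(\pi_c)$ is a probability vector. For $|z|\le\frac12$, this has modulus at most $-\ln(2-\sqrt e)<1.05$. The rest of the loss is affine, so Lemma 5 gives $\rho=1/4$ and $L=9$.

*Proof of Theorem 1(a).* Put $W^\circ=\frac R{4r}I_{4r}$. The recursion is $W_{t+1}=W_t-\eta LW_t^r+\eta LW^\circ$. By induction, $W_t$ is supported on the leading $4r\times4r$ block and is positive semidefinite there. All traces below refer to this block.

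Since $\operatorname{tr}W_t^r\ge\frac14\operatorname{tr}W_t$, induction also gives $\|W_t\|_*=\operatorname{tr}W_t\le4R$. Summing the recursion,
$$\eta L\sum_{t<T}(R-\operatorname{tr}W_t^r)=\operatorname{tr}W_T\le4R.$$
So the average of $\operatorname{tr}W_t^r$ is at least $3R/4$. On the other hand, $\operatorname{tr}W_t^r$ is the inner product of $W_t$ with a rank-$r$ orthogonal projector in the block. Hence
$$\operatorname{tr}W_t^r\le R/4+\sqrt r\,\|W_t-W^\circ\|.$$
The claim follows from $\nabla f(W_t)=L(W_t-W^\circ)$. ∎

*Proof of Theorem 1(b).* Let $W=\frac R{2r}I_{2r}$, and fix a unit matrix $Q$. With $Z=X-W$, define
$$f(X)=\frac{L\rho}4\langle Q,Z\rangle\exp\Big(-\frac{\operatorname{tr}Z^\top Z}{4\rho^2}\Big).$$
Take complex $Z$ with $\|\mathrm{Im}\,Z\|\le2\rho$, and put $u=\|\mathrm{Re}\,Z\|/(2\rho)$. Then
$$|f|\le\tfrac12L\rho^2(1+u)e^{1-u^2}\le\tfrac12e^{5/4}L\rho^2\le2L\rho^2.$$
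By Lemma 5, Assumption 1 holds with $s=\infty$.

For real $X$, we have $\langle Q,\nabla f(X)\rangle\le\frac{L\rho}4e^{-\|Z\|^2/(4\rho^2)}$, with equality at $X=W$. If $X$ has rank at most $r$, then $\|Z\|^2\ge R^2/(4r)$ by the Eckart–Young theorem. With $x=R^2/(16r\rho^2)\le1$, the bias is therefore at least $\frac{L\rho}4(1-e^{-x})\ge L\rho x/8$. ∎

## IX. Proof of Theorem 3

### A. The Lower Bound

We first construct a perturbation that no client of rank at most $r$ can detect.

**Lemma 6.** *Let $r$ be an integer with $R^2/\rho^2\le r\le\min\{d,k\}/2$, and let $\beta=\varepsilon_{1/864}(r)$. There are $W^\circ\in\mathcal K$ with $\|W^\circ\|\ge R/\sqrt{2r}$ and $\phi\in C^{s+1}(\mathbb R^{d\times k})$ such that:*

1. *$\phi$ vanishes on all matrices of rank at most $r$;*
2. *$\|D^m\nabla\phi\|\le\frac L4m!\rho^{1-m}$ everywhere, for $1\le m\le s$;*
3. *$\nabla\phi(W^\circ)=\beta Q$, where $Q=W^\circ/\|W^\circ\|$.*

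*Proof. Case $s\le r$.* Take $W^\circ=\frac R{2r}I_{2r}$. Its distance from the matrices of rank at most $r$ is $v=R/(2\sqrt r)\le\rho$, and $\beta=L\rho\,(v/(432\rho))^s$. Define
$$\psi(Z)=\langle Q,Z\rangle\,(1-\|Z\|^2)_+^{s+2},\qquad\phi(X)=\beta v\,\psi\big((X-W^\circ)/v\big).$$
This function is $C^{s+1}$ and has properties 1 and 3.

Inside the unit ball, $\psi$ is a polynomial. For $\|Z\|<1$, a unit matrix $Q'$ and complex $|z|\le1$, we have $|\langle Q,Z+zQ'\rangle|\le2$ and
$$\big|1-\|Z\|^2-2z\langle Z,Q'\rangle-z^2\big|\le2+2\|Z\|-\|Z\|^2\le3.$$
Lemma 5 with $\varrho=1$ gives $\|D^{m+1}\psi\|\le18\cdot3^s(m+1)!$ there. For $m\le s$, these derivatives vanish everywhere else. Using $m+1\le2^s$ and $v\le\rho$, we obtain
$$\|D^m\nabla\phi\|\le18\cdot6^s\,m!\,\beta v^{-m}\le18\cdot72^{-s}L\,m!\,\rho^{1-m}\le\tfrac L4m!\rho^{1-m}.$$

*Case $s>r$.* Put $n=r+1\le2r$ and $W^\circ=\frac RnI_n$. Then $v=\|W^\circ\|=R/\sqrt n$ satisfies $R/\sqrt{2r}\le v\le\rho$. Let $X_{[n]}$ be the leading $n\times n$ block of $X$, and define
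$$\phi_0(X)=\frac{L\rho^2}2\Big(\frac{\sqrt n}{2e\rho}\Big)^n\det(X_{[n]})\exp\Big(-\frac{n\operatorname{tr}X^\top X}{4\rho^2}\Big).$$
The determinant gives property 1.

Take complex $X$ with $\|\mathrm{Im}\,X\|\le2\rho$, and put $u=\|\mathrm{Re}\,X\|^2/(4\rho^2)$. The AM–GM inequality for the squared singular values gives $n^{n/2}|\det X_{[n]}|\le(2\rho)^n(1+u)^{n/2}$. The exponential factor has modulus at most $e^{n-nu}$. Hence $|\phi_0|\le L\rho^2/2$, and Lemma 5 gives property 2.

The gradients of both factors at $W^\circ$ are multiples of $Q$. Differentiating $t\mapsto\phi_0(tQ)$ at $t=v$, and using $2e^{5/4}<7$, we find
$$\langle Q,\nabla\phi_0(W^\circ)\rangle=\frac{L\rho^2}2\,\frac{nv^r}{(2e\rho)^n}\Big(1-\frac{v^2}{2\rho^2}\Big)e^{-nv^2/(4\rho^2)}\ge\frac{L\rho}{14}\Big(\frac v{7\rho}\Big)^r\ge\beta.$$
Multiplying $\phi_0$ by a suitable constant in $(0,1]$ gives property 3. ∎

Fix $r\in\{r_1,\dots,r_N\}$ and apply Lemma 6. Consider two noiseless instances.

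- In instance 0, every client has loss $\frac L4\|X-W^\circ\|^2$.
- In instance 1, $\phi$ is added to the loss of each client with $r_i\le r$.

Both instances satisfy Assumption 1, and all Hessians have eigenvalues in $[L/4,3L/4]$. Since $\phi$ vanishes on rank-one matrices, $\nabla\phi(0)=0$, so Assumption 3 holds too.

By property 1, the map $(B,A)\mapsto f_i(BA)$ is the same in the two instances for every client. The output $\widehat W$ of any rank-limited algorithm therefore has the same distribution in both.

Let $\mathcal G_0$ and $\mathcal G_1$ be the two gradient mappings. On $\mathcal K$, we have $\mathcal G_0(W)=\frac L2(W-W^\circ)$. Since $\beta\le LR/(864\sqrt r)\le L\|W^\circ\|$, the point $W^\circ-\bar p(r)\beta Q/L$ lies in $\mathcal K$. Hence $\|\mathcal G_1(W^\circ)\|=\bar p(r)\beta$.

The gradient step and $\Pi$ are nonexpansive, so $\mathcal G_1$ is $2L$-Lipschitz. It follows that
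$$\bar p(r)\beta\le\|\mathcal G_1(\widehat W)\|+2L\|\widehat W-W^\circ\|=\|\mathcal G_1(\widehat W)\|+4\|\mathcal G_0(\widehat W)\|.$$
Taking expectations, one of the two instances has error at least $\bar p(r)\beta/5$. Maximizing over $r$ proves the lower bound.

### B. The Upper Bound

Theorem 2 bounds the floor by a sum over clients. To obtain the maximum in $\Psi_c$, we use a second extrapolation whose bias adapts to the spectrum of $W$.

**Lemma 7.** *Let $1\le\ell\le r$ and $0<\gamma\le1/(2\ell)$. There is a sampler for $W\in\mathcal K$ whose output has $X\in\mathcal B$, $\operatorname{rank}X<r$ and $|\omega|\le2\ell\gamma^{1-\ell}\cosh(2\ell)$, such that every $g$ as in Lemma 2 satisfies*
$$\|\mathbb E[\omega g(X)]-g(W)\|\le\mu\|W-W^{r-\ell}\|^\ell+2\ell\mu(360\ell R)^\ell\gamma.$$

*Proof.* Put $h=r-\ell$ and $Z=W-W^h$. Let $\kappa_1,\dots,\kappa_\ell$ be the Lagrange weights that evaluate a polynomial of degree below $\ell$ at $1$ from its values at $\gamma,2\gamma,\dots,\ell\gamma$. Then $|\kappa_a|\le\gamma^{1-\ell}$.

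Draw $a$ uniformly from $\{1,\dots,\ell\}$, and let $(X',\omega')=\mathrm{Sample}(a\gamma Z,\ell\gamma R,\ell,\ell,1)$. Return
$$(X,\omega)=(W^h+X',\ \ell\kappa_a\omega').$$
The rank of $X$ is at most $h+\ell-1<r$. The ball of radius $19\ell\gamma R$ around $W^h$ lies in $\mathcal B$ and contains $X$. Lemma 1 gives the bound on $\omega$.

Apply Lemma 3 to $g(W^h+\cdot)$, with $\ell\gamma R$ in place of $R$. It shows that $\mathbb E[\omega'g(X)\mid a]$ is within $\mu(360\ell\gamma R)^\ell$ of $g(W^h+a\gamma Z)$. The latter is within $\mu(\ell\gamma R)^\ell$ of $\varphi(a\gamma)$, where $\varphi$ is the Taylor polynomial of degree $\ell-1$ of $t\mapsto g(W^h+tZ)$ at zero.

Finally, $\sum_a\kappa_a\varphi(a\gamma)=\varphi(1)$ and $\|\varphi(1)-g(W)\|\le\mu\|Z\|^\ell$. Adding the errors, with $\sum_a|\kappa_a|\le\ell\gamma^{1-\ell}$, proves the claim. ∎

We split the clients into two groups.

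*Clients with $r_i<2s$* use Algorithm 1 with $\theta_i=1$ and $\ell_i=\min\{s,r_i\}\ge r_i/2$. By Lemma 3, the bias of such a client is at most
$$\varepsilon_{360}(r_i)=4^{-\ell_i}\varepsilon_{1440}(r_i)\le2^{-r_i}\varepsilon_{1440}(r_i).$$
Grouping by rank, their total weighted bias is at most $\sum_{r\ge1}2^{-r}\Psi_{1440}=\Psi_{1440}$.

*Clients with $r_i\ge2s$* exist only if $s<\infty$. They use Lemma 7 with $\ell=s$. Put $h_i=r_i-s\ge r_i/2$, and list the singular values of $W$ in decreasing order. Up to a term $\mathcal O(\gamma)$ that is uniform over $W$ and over instances, their total weighted bias is at most
$$L\rho^{1-s}\sum_{i:\,r_i\ge2s}p_i\Big(\sum_{j>h_i}\sigma_j^2\Big)^{s/2}.\tag{11}$$

This expression is convex in the vector $\sigma$. Every nonincreasing nonnegative vector with sum at most $R$ is a convex combination of zero and the vectors whose first $m$ entries equal $R/m$ and whose other entries vanish. It therefore suffices to bound (11) at these vectors.

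At the $m$-th such vector, only clients with $h_i<m$ contribute. If there are any, let $r$ be their largest rank, so that $r<2m$. Then (11) is at most
$$L\rho^{1-s}\,\bar p(r)\,(R/\sqrt m)^s\le\bar p(r)\,\varepsilon_{\sqrt2}(r)\le\Psi_{1440}.$$

Lemma 4 now applies with $\Phi=2\Psi_{1440}+\mathcal O(\gamma)$. Apply Jensen's inequality to (4), let $T\to\infty$, and then let $\gamma\to0$. This gives $\mathcal E^*\le2\sqrt{12}\,\Psi_{1440}\le7\Psi_{1440}$ and completes the proof of Theorem 3. ∎

### C. Proof of Corollary 1

For a common rank $r$, we have $\Psi_c=\varepsilon_c(r)$. The floor is nonincreasing in $r$, so Theorem 3 implies that $r^*(\epsilon)\to\infty$.

If $s<\infty$, then $\varepsilon_c(r)=\Theta(r^{-s/2})$. If $s=\infty$, then $\ln(1/\varepsilon_c(r))=\frac r2\ln r+\mathcal O(r)$ for each fixed $c$. Inverting the two bounds of Theorem 3 gives both formulas for $r^*(\epsilon)$.

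By (4), error $\epsilon$ is reached in $\mathcal O(G^2V^2\epsilon^{-4}+G^2\epsilon^{-2})$ rounds whenever $\Phi\le\epsilon/5$. Take $\theta=1$ and $\ell=\min\{s,r\}$. This condition then holds at the stated ranks, and $V^2=\mathcal O(e^{4\ell}k/(bN))$. The factor $e^{4\ell}$ is bounded when $s<\infty$, and it is $\epsilon^{-o(1)}$ when $s=\infty$.

For the last claim, take
$$\ell=\lceil\ln(5L\rho/\epsilon)\rceil,\qquad\theta=\ell^2,\qquad r=\big\lceil\ell^4\max\{1,(360eR/\rho)^2\}\big\rceil.$$
Then $\theta\le\sqrt r$, $\Phi\le L\rho e^{-\ell}\le\epsilon/5$ and $\Omega_i=2\cosh2<8$. Hence $V^2=\mathcal O(k/(bN))$. ∎
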